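# A short proof of convergence for a family of Chatterjee's correlation coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Li (2024) introduced a family of correlation coefficients $\xi_n^{(h,F)}$, indexed by a continuous bivariate function $h$ and a c.d.f. $F$. Their main theorem states that $\xi_n^{(h,F)}$ converges almost surely under every distribution of the data. We give a short proof of this theorem in full generality. For a monomial $h$, the numerator of the coefficient splits into an i.i.d. sum, a sum of increments of a regression function, and a martingale. The increments are controlled by comparison with a step function, whose total increment along a sorted sample is bounded independently of the sample size. The proof needs no estimate on nearest neighbours or spacings, and no separate treatment of ties. We also give a brief proof of the characterization of those $h$ for which the limit detects independence and functional dependence, and we remove the Lipschitz assumption from the rank-based convergence theorem.

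## 1 Introduction

How close is a random scalar $Y$ to being a function of another random scalar $X$? The coefficient of Chatterjee (2021) answers this question by sorting the data according to $X$ and comparing the ranks of consecutive responses. It converges without any regularity assumption on the law of $(X,Y)$. This is also the delicate point in its analysis, since the conditional law of $Y$ given $X=x$ may be merely measurable in $x$, and $X$ may have atoms.

### 1.1 Chatterjee's correlation coefficient and its extensions

The limit $\xi$ of Chatterjee's coefficient goes back to Dette et al. (2013). For all non-constant $X$ and $Y$, it has the following properties.

- **(P1)** $0\le \xi\le 1$.
- **(P2)** $\xi=1$ exactly when $Y$ is almost surely a measurable function of $X$.
- **(P3)** $\xi=0$ exactly when $X$ and $Y$ are independent.

Gao and Li (2024) replaced the distance between consecutive ranks by a general discrepancy $h(F(\cdot),F(\cdot))$. Their Theorem 1 establishes the almost sure convergence of the resulting coefficient, and their Theorem 4 determines when the limit retains (P1)–(P3).

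### 1.2 Motivation

The main difficulty in such a convergence theorem is to show that a measurable regression function $m$ usually takes similar values at consecutive order statistics. The proofs known to us first show that neighbouring observations are close, and then pass from continuous to measurable functions.

Chatterjee (2021) combines the convergence of nearest neighbours, a bound on the law of the neighbour, Lusin's theorem and the bounded difference inequality. The simplest argument we know is that of Majumdar (2026, Section 4), for a circular coefficient with non-atomic marginals. It transforms $X$ to a uniform variable, proves that the largest spacing vanishes, approximates $m$ in $L^2$ by continuous functions, and applies McDiarmid's inequality.

Our observation is that the distance between neighbours plays no role. If $s$ is a step function with total variation $V(s)$, then every sequence $x_1\le\dots\le x_n$ satisfies

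$$
\sum_{i=1}^{n-1}|m(x_{i+1})-m(x_i)|\;\le\;V(s)+2\sum_{i=1}^n|m(x_i)-s(x_i)|. \tag{1.1}
$$

This is just the triangle inequality, and it holds whatever the gaps and ties. The right side does not depend on the ordering, so the ordinary strong law applies to it.

### 1.3 Our contributions

1. We prove Theorem 1 of Gao and Li from (1.1) and one three-term identity. The tools are the i.i.d. strong law, the Markov and Borel–Cantelli lemmas, and the density of polynomials and of step functions.
2. We derive their necessary and sufficient conditions for (P1)–(P3) from one quadratic identity and a two-valued $X$.
3. We deduce their rank-based convergence theorem without assuming that $h$ is Lipschitz.

**Outline of the paper.** Section 2 states the convergence theorem. Section 3 treats properties (P1)–(P3). Section 4 covers the rank-based coefficients and related works, and Section 5 concludes. Complete proofs are in Appendices A–C.

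**Notations.** Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. copies of $(X,Y)$. Write $\mu_X,\mu_Y$ for the marginal laws, and $\mu_{Y|x}$ for a regular conditional law of $Y$ given $X=x$. For each $n\ge 2$, let $\pi=\pi_n$ be a permutation with $X_{\pi(1)}\le\dots\le X_{\pi(n)}$. It may be any measurable function of $X_1,\dots,X_n$ and of auxiliary randomness independent of the data, which includes uniformly random tie-breaking. Put $X_{(i)}=X_{\pi(i)}$ and $Y_{[i]}=Y_{\pi(i)}$. A *step function* is a finite linear combination of indicators of intervals, so its total variation is finite. We abbreviate "almost surely" to "a.s."

## 2 Convergence of the correlation coefficients

**Definition 1** (Gao and Li, 2024). Let $h:[0,1]^2\to[0,\infty)$ be continuous with $h(u,u)=0$ for all $u$, and let $F$ be a c.d.f. Set

$$
\zeta_n^{(h,F)}=\frac1n\sum_{i=1}^{n-1}h\big(F(Y_{[i]}),F(Y_{[i+1]})\big),\qquad
\chi_n^{(h,F)}=\frac1{n^2}\sum_{i,j=1}^n h\big(F(Y_i),F(Y_j)\big).
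$$

Their population counterparts are

$$
\zeta^{(h,F)}=\iiint h\big(F(y),F(z)\big)\,d\mu_{Y|x}(y)\,d\mu_{Y|x}(z)\,d\mu_X(x),
$$

$$
\chi^{(h,F)}=\iint h\big(F(y),F(z)\big)\,d\mu_Y(y)\,d\mu_Y(z).
$$

The correlation coefficient and the correlation measure are, respectively,

$$
\xi_n^{(h,F)}=1-\zeta_n^{(h,F)}/\chi_n^{(h,F)},\qquad \xi^{(h,F)}=1-\zeta^{(h,F)}/\chi^{(h,F)}.
$$

Each is defined to be $1$ when its denominator vanishes.

We drop the superscripts when $h$ and $F$ are clear. The following is Theorem 1 of Gao and Li.

**Theorem 1** (Almost sure convergence). *For all $h$ and $F$ as in Definition 1 and every law of $(X,Y)$, almost surely as $n\to\infty$,*

$$
\text{(i) }\ \zeta_n\to\zeta,\qquad \text{(ii) }\ \chi_n\to\chi,\qquad \text{(iii) }\ \xi_n\to\xi .
$$

**Remark 2.1.** The proof in Appendix A writes $n\zeta_n$ as an i.i.d. sum plus two errors. One comes from the change in the regression function between neighbours, and vanishes when $X$ and $Y$ are independent. The other comes from the noise around the regression function, and vanishes when $Y$ is a function of $X$.

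**Remark 2.2.** The proof of (i) and (ii) applies to any continuous real $h$ and any Borel map $F:\mathbb R\to[0,1]$, with one null set serving for all $h$. No relation is required between the tie-breaking rules at different sample sizes.

## 3 Characterizing properties (P1)–(P3)

In this section, a property is said to hold if it holds for all laws with non-constant $X$ and $Y$. We write (P3)′ for the implication that independence gives $\xi=0$. The conditions below are those of Gao and Li.

- **(C1)** $h$ is continuous and symmetric, with $h(u,u)=0$ and $h(u,v)>0$ for $u\ne v$.
- **(C2)** $F$ is a continuous, strictly increasing c.d.f.
- **(C3)** There is a continuous, symmetric, positive-definite $\varphi:[0,1]^2\to\mathbb R$ such that
$$
h(u,v)=\tfrac12\{\varphi(u,u)+\varphi(v,v)\}-\varphi(u,v). \tag{3.1}
$$
- **(C4)** For any distinct probability measures $\alpha,\beta$ on $(0,1)$, there is $t\in[0,1]$ with $\int\varphi(t,v)\,d\alpha(v)\ne\int\varphi(t,v)\,d\beta(v)$.
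- **(C5)** Condition (C3) holds with a function $\varphi$ that satisfies (C4).

Positive-definite means that $\sum_{i,j}w_iw_j\varphi(u_i,u_j)\ge0$ for all finite families of points $u_i\in[0,1]$ and real weights $w_i$. The next result comprises Theorem 2, Proposition 1 and Theorem 4 of Gao and Li.

**Theorem 2** (Properties of the limit). *Assume (C1) and (C2). Then:*

*(i) $\xi$ satisfies (P2) and (P3)′;*

*(ii) $\xi$ satisfies (P1) if and only if (C3) holds;*

*(iii) $\xi$ satisfies (P1)–(P3) if and only if (C5) holds.*

**Remark 3.1.** The proof in Appendix B shows that the existence of $\varphi$ can be decided from a single candidate, namely $\varphi(u,v)=h(u,\frac12)+h(v,\frac12)-h(u,v)$.

## 4 Rank-based correlation coefficients

Let $F_Y$ be the c.d.f. of $Y$, and let $F_{Y,n}$ be the empirical c.d.f. of $Y_1,\dots,Y_n$. Using $F_{Y,n}$ in Definition 1 gives the rank-based coefficient, which is Chatterjee's when $h(u,v)=|u-v|$. Gao and Li prove the following result, their Theorem 5, for Lipschitz $h$.

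**Theorem 3** (Convergence of the rank-based coefficient). *Assume (C1), and let $Y$ be non-constant. Then $\chi^{(h,F_Y)}>0$ and, almost surely,*

$$
\zeta_n^{(h,F_{Y,n})}\to\zeta^{(h,F_Y)},\qquad
\chi_n^{(h,F_{Y,n})}\to\chi^{(h,F_Y)},\qquad
\xi_n^{(h,F_{Y,n})}\to\xi^{(h,F_Y)}.
$$

### 4.1 Other related works

Several ingredients of Appendix A have precedents. Gamboa et al. (2022, Proposition 3.2) obtain the limit for products of bounded functions by Chatterjee's method. Majumdar (2026) reduces to products through a Fourier series, and controls the error of approximating the regression function by the strong law, as we do. Such density arguments are classical in nonparametric regression (Stone, 1977). Kim et al. (2026, Lemma C.1) show that the left side of (1.1) is a.s. $o(n)$ for uniform order statistics, using Lusin's theorem and maximal spacings.

Chhaibi et al. (2026) use a martingale decomposition for rank estimators with non-atomic $X$. They note that bounded quadratic variation of the regression function controls the bias, but for general regression functions they rely on Chatterjee's nearest-neighbour estimates. The conditional independence of the $Y_{[i]}$ goes back to Bhattacharya (1974). Our exponential bound is the usual argument of Hoeffding (1963) and Azuma (1967). What we add is the use of (1.1) in place of all neighbour and spacing estimates, and its combination with these ingredients into a direct proof for arbitrary laws.

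In Appendix B, the identity (B.1) and the sufficiency argument are essentially those of Deb et al. (2020, Proposition 2.1 and Theorem 2.1). A form of the identity also appears in Remark 3.1 of Gao and Li. The construction of $\varphi$ from $h$ is due to Schoenberg (1938); see also Sejdinovic et al. (2013). Gao and Li give their full proofs in a separate supplement, which we have not consulted. None of their lemmas is used here.

## 5 Discussion

Beyond its order, the proof of Theorem 1 uses very little about the real line. Sorting makes the increments of a step function add up to a bounded quantity, and step functions are dense in $L^1(\mu_X)$ for every $\mu_X$. This is why discrete, continuous and mixed distributions are handled at once. Since the argument depends on the order, it does not directly cover nearest-neighbour graphs in higher dimensions. We also do not address the central limit theorems of Gao and Li.

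## Appendix A Proof of Theorem 1

We use two standard density facts. Polynomials are uniformly dense in $C([0,1]^2)$, by Weierstrass's theorem. Step functions are dense in $L^1(\mu)$ for every Borel probability measure $\mu$ on $\mathbb R$ (Folland, 1999, Theorem 2.26).

**Reduction to monomials, and part (ii).** The formulas for $\zeta_n,\zeta,\chi_n,\chi$ make sense for every continuous real $h$. Each is linear in $h$ and bounded in absolute value by $\sup|h|$. It therefore suffices to prove (i) and (ii) for $h(u,v)=u^jv^k$. Put

$$
A_i=F(Y_i)^j,\qquad B_i=F(Y_i)^k,\qquad m(x)=\int F(y)^k\,d\mu_{Y|x}(y),
$$

all of which lie in $[0,1]$. By the strong law,

$$
\chi_n=\Big(\frac1n\sum_{i=1}^nA_i\Big)\Big(\frac1n\sum_{i=1}^nB_i\Big)\to \mathbb EA_1\,\mathbb EB_1=\chi\quad\text{a.s.}
$$

**Part (i).** We have $\zeta=\mathbb E[\mathbb E(A_1\mid X_1)\,m(X_1)]=\mathbb E[A_1m(X_1)]$. Write $A_{[i]}=A_{\pi(i)}$ and $B_{[i]}=B_{\pi(i)}$. With sums over $1\le i\le n-1$,

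$$
n\zeta_n=\underbrace{\sum A_{[i]}\,m(X_{(i)})}_{S_n}
+\underbrace{\sum A_{[i]}\{m(X_{(i+1)})-m(X_{(i)})\}}_{T_n}
+\underbrace{\sum A_{[i]}\{B_{[i+1]}-m(X_{(i+1)})\}}_{M_n}.
$$

*The term $S_n$.* It differs by at most $1$ from the i.i.d. sum $\sum_{i=1}^nA_im(X_i)$. Hence $S_n/n\to\zeta$ a.s.

*The term $T_n$.* For any step function $s$, inequality (1.1) gives

$$
|T_n|\le V(s)+2\sum_{i=1}^n|m(X_i)-s(X_i)|.
$$

By the strong law, $\limsup_n|T_n|/n\le2\,\mathbb E|m(X)-s(X)|$ a.s. Letting $s$ run through a sequence converging to $m$ in $L^1(\mu_X)$ gives $T_n/n\to0$ a.s.

*The term $M_n$.* Fix $n$. Given $X_1,\dots,X_n$ and $\pi$, the $Y_i$ are independent with laws $\mu_{Y|X_i}$. Hence the $Y_{[i]}$ are conditionally independent with laws $\mu_{Y|X_{(i)}}$. Let

$$
\mathcal F_i=\sigma(X_1,\dots,X_n,\pi,Y_{[1]},\dots,Y_{[i]}).
$$

The $i$th summand $D_i$ of $M_n$ is then $\mathcal F_{i+1}$-measurable, with $|D_i|\le1$ and $\mathbb E(D_i\mid\mathcal F_i)=0$. Since $e^x\le1+x+x^2$ for $|x|\le1$, for $0<t\le1$ we have

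$$
\mathbb E(e^{\pm tD_i}\mid\mathcal F_i)\le1+t^2\le e^{t^2}.
$$

Iterating gives $\mathbb Ee^{\pm tM_n}\le e^{nt^2}$, so Markov's inequality yields $\mathbb P(|M_n|\ge2tn)\le2e^{-nt^2}$. This is summable in $n$ for each $t$. By the Borel–Cantelli lemma, $M_n/n\to0$ a.s., which completes (i).

**Part (iii).** Return to $h$ as in Definition 1. If $\chi>0$, the claim follows from (i) and (ii). If $\chi=0$, then $h\ge0$ forces $h(F(Y_i),F(Y_j))=0$ a.s. for all $i\ne j$, and the terms with $i=j$ vanish by assumption. Thus a.s. $\chi_n=0$ and $\xi_n=1=\xi$ for all $n$. ∎

## Appendix B Proof of Theorem 2

By (C2), $F$ is a homeomorphism from $\mathbb R$ onto $(0,1)$. We may therefore replace $Y$ by $Z=F(Y)$, an arbitrary non-constant variable in $(0,1)$. Let $\nu$ be its law, and let $\nu_x$ be its conditional law given $X=x$. By (C1), $\chi>0$ and $\zeta\ge 0$. In particular, (P1) says that $\chi-\zeta\ge0$.

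**Part (i).** Independence means that $\nu_X=\nu$ a.s., and this gives $\zeta=\chi$.

For (P2), let $Z'$ be a conditionally independent copy of $Z$ given $X$. By (C1), $\zeta=\mathbb Eh(Z,Z')$ vanishes if and only if $Z=Z'$ a.s. Since $\mathbb E(Z-Z')^2=2\,\mathbb E\operatorname{var}(Z\mid X)$, this happens if and only if $Z$ is a.s. a measurable function of $X$.

**A quadratic identity.** Let $\varphi$ be any continuous symmetric function satisfying (3.1). For finite signed measures on $[0,1]$, put $\langle\sigma,\tau\rangle=\iint\varphi\,d\sigma\,d\tau$. Then

$$
\chi=\mathbb E\varphi(Z,Z)-\langle\nu,\nu\rangle,\qquad
\zeta=\mathbb E\varphi(Z,Z)-\mathbb E\langle\nu_X,\nu_X\rangle .
$$

Since $\mathbb E\langle\nu_X,\nu\rangle=\langle\nu,\nu\rangle$, it follows that

$$
\chi-\zeta=\mathbb E\langle\nu_X-\nu,\ \nu_X-\nu\rangle. \tag{B.1}
$$

Suppose that $\varphi$ is also positive-definite. Then $\langle\sigma,\sigma\rangle\ge0$ for every $\sigma$: this holds for the finitely supported image of $\sigma$ under $u\mapsto\lfloor ku\rfloor/k$, and passes to the limit $k\to\infty$ by bounded convergence. With $\delta_t$ the unit mass at $t$, Cauchy–Schwarz and Fubini give

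$$
\langle\delta_t,\sigma\rangle^2\le\varphi(t,t)\langle\sigma,\sigma\rangle,\qquad
\langle\sigma,\sigma\rangle=\int\langle\delta_t,\sigma\rangle\,d\sigma(t).
$$

So $\langle\sigma,\sigma\rangle=0$ if and only if $\langle\delta_t,\sigma\rangle=0$ for all $t$. For positive-definite $\varphi$, condition (C4) is therefore equivalent to

$$
\langle\alpha-\beta,\alpha-\beta\rangle>0\quad\text{for all distinct probability measures }\alpha,\beta\text{ on }(0,1). \tag{B.2}
$$

**Sufficiency in (ii) and (iii).** Under (C3), identity (B.1) gives (P1). Under (C5), if $\xi=0$, then (B.1) and (B.2) force $\nu_X=\nu$ a.s., which is independence. Together with part (i), this gives (P1)–(P3).

**Necessity in (ii) and (iii).** Take $\varphi(u,v)=h(u,\frac12)+h(v,\frac12)-h(u,v)$. It is continuous and symmetric, satisfies (3.1), and has $\varphi(\frac12,\cdot)=0$.

Given distinct probability measures $\alpha,\beta$ on $(0,1)$, let $X$ be uniform on $\{0,1\}$, with $\nu_0=\alpha$ and $\nu_1=\beta$. Then $X$ and $Z$ are dependent, hence non-constant, and (B.1) reads

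$$
\chi-\zeta=\tfrac14\langle\alpha-\beta,\alpha-\beta\rangle. \tag{B.3}
$$

Assume (P1), so that (B.3) is always non-negative. Let $\sigma=\sum_iw_i\delta_{u_i}$ be a finite sum with $u_i\in(0,1)$. The measure $\tau=\sigma-(\sum_iw_i)\delta_{1/2}$ has total mass zero, so it is a multiple of some $\alpha-\beta$. Since $\varphi(\frac12,\cdot)=0$, we obtain $\langle\sigma,\sigma\rangle=\langle\tau,\tau\rangle\ge0$. Continuity extends this to $u_i\in[0,1]$, which proves (C3).

If (P3) also holds, then (B.3) is never zero. This gives (B.2), and hence (C5). ∎

## Appendix C Proof of Theorem 3

Choose $t$ with $p=F_Y(t)\in(0,1)$. The standard inequality $\mathbb P(F_Y(Y)\le p)\le p$ gives

$$
p=\mathbb P(Y\le t)\le\mathbb P(F_Y(Y)\le p)\le p .
$$

Thus $F_Y(Y)$ is non-constant, and $\chi^{(h,F_Y)}>0$ by (C1).

By the Glivenko–Cantelli theorem, $\sup_y|F_{Y,n}(y)-F_Y(y)|\to0$ a.s. As $h$ is uniformly continuous,

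$$
\sup_{y,z}\big|h(F_{Y,n}(y),F_{Y,n}(z))-h(F_Y(y),F_Y(z))\big|\to0\quad\text{a.s.}
$$

This supremum bounds the change in both $\zeta_n$ and $\chi_n$ when $F_{Y,n}$ is replaced by $F_Y$. Theorem 1 with $F=F_Y$ now gives the first two limits, and the third follows by taking their ratio. ∎
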